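# SumRed: Dimensionality Reduction for Min-Sum Clustering, Independent of the Number of Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-sum cost of a clustering is the sum of all distances inside its clusters. To preserve this cost within $1\pm\varepsilon$ for every partition of $n$ points, a Gaussian map needs $\Omega(\varepsilon^{-2}\log n)$ dimensions, even for two clusters. We show that a data-dependent map removes the dependence on $n$. Our algorithm, *SumRed*, keeps reweighted principal directions exactly, applies a Gaussian map to the residual, and restores the length of each residual. Together with a variant for large $k$, it preserves the cost of every $k$-partition in
$$O\left(\min\left\{\frac{\sqrt{k\log k}}{\varepsilon},\ \frac{\log k}{\varepsilon^2}\right\}\right)$$
dimensions, in polynomial time. This is optimal among all maps when $k\log k\le\varepsilon^{-2}$ or $k\ge\varepsilon^{-2.01}$, and within a factor $O(\log(1/\varepsilon))$ of optimal otherwise. In particular, $\Theta(1/\varepsilon)$ dimensions are necessary and sufficient to preserve all Euclidean cuts up to $\varepsilon$ times the maximum cut.

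## 1 Introduction

High-dimensional data is often mapped to a few dimensions before it is clustered. This is safe if every partition has nearly the same cost before and after the map. Any clustering algorithm, with any constraints on the partition, can then be run on the reduced data. For $k$-means and $k$-median, a Gaussian map into $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions has this property, however many points there are [15].

We study a third classical objective, *min-sum $k$-clustering* [18]. Here the known results are much weaker. Dallal and Krauthgamer [10] recently showed that Gaussian maps can need $\Omega(\varepsilon^{-2}\log n)$ dimensions already for $k=2$, as many as it takes to preserve every distance. This leaves open whether any map achieves a target dimension that depends only on $k$ and $\varepsilon$, and what the best such dimension is.

Our answer builds on the *DiffRed* algorithm of Shukla, Gupta and Dutta [19]. They keep the top principal components exactly and send only the residual through a Gaussian map, in orthogonal coordinates. Removing those components tends to raise the stable rank of the residual, which makes the Gaussian map more accurate on it.

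For min-sum clustering this idea needs two changes. First, no linear map can succeed (Proposition 12), so we rescale each mapped residual to its original length. Second, variance is the wrong measure of the residual. We use the sum of the *square roots* of the residual lengths, which the optimal min-sum cost controls even when cluster sizes differ widely.

Our contributions are the following:

- We give a polynomial-time map that preserves all min-sum $k$-clustering costs in a dimension independent of $n$ (Corollary 8). To our knowledge it is the first such map.
- We prove a lower bound for arbitrary maps. It matches the upper bound except in a window around $k=\varepsilon^{-2}$, where a factor $O(\log(1/\varepsilon))$ remains (Corollary 10).
- We reduce the dependence on $\varepsilon$ from quadratic to linear for Euclidean cuts, where this is optimal, and for $k$-median (Corollary 11 and Proposition 13).

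## 2 Related Work

Min-sum clustering was introduced by Sahni and Gonzalez [18]. It has approximation algorithms in general metrics [3] and an approximation scheme for fixed $k$ [12]. The closest work to ours is [10], which analyzes Gaussian maps in terms of the doubling dimension and the number of distance scales. Besides the bound quoted above, it shows that Gaussian maps can need $\Omega(\varepsilon^{-2}\log\log n)$ dimensions at constant doubling dimension.

For $k$-means, $\lceil k/\varepsilon\rceil$ principal components preserve all costs after adding a fixed offset [9]. That argument relies on the distances being squared. For $k$-median, the bounds of [15] and [20] are quadratic in $1/\varepsilon$. From Sohler and Woodruff [20] we borrow two devices: growing a subspace greedily, and remembering each point's distance to it.

For Euclidean Max-Cut, Gaussian maps into $\tilde O(\varepsilon^{-2})$ dimensions suffice [8]. A natural route to such a bound is to add up the errors of individual distances, as the *Stress* measures do [4]. That route requires $\Omega(\varepsilon^{-2})$ dimensions [5], so a linear bound has to use cancellation between pairs.

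Besides [19], an exact low-rank part is combined with a random sketch of the remainder in ADAGIO [7] and in the trace estimator Hutch++ [16]. For large $k$ we use the terminal embeddings of Narayanan and Nelson [17]. Our lower bound is a counting argument in the tradition of Larsen and Nelson [14].

## 3 Problem Formulation

Throughout, $k\ge2$, $0<\varepsilon<1/2$ and $L=\ln(ek)$. We write $\lesssim$ for inequality up to an absolute constant, and $C$ for absolute constants. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Definition 1 (Min-sum cost).** A dataset is a list $x_1,\dots,x_n\in\mathbb R^D$, with repetitions allowed. A $k$-partition $\mathcal P=(S_1,\dots,S_k)$ of $[n]$ may have empty parts. Let $\sum_{\mathcal P}$ denote the sum over ordered pairs $(i,l)$ in a common part, including $i=l$. Then
$$\mathrm{cost}(\mathcal P)=\sum\nolimits_{\mathcal P}\|x_i-x_l\|,\qquad \mathrm{OPT}=\min_{\mathcal P}\mathrm{cost}(\mathcal P).$$

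**Definition 2 (Faithful map).** For a map $f$ into $\mathbb R^d$, let $\mathrm{cost}_f$ be the cost on $f(x_1),\dots,f(x_n)$. The map is *$(k,\varepsilon)$-faithful* if every $k$-partition satisfies
$$|\mathrm{cost}_f(\mathcal P)-\mathrm{cost}(\mathcal P)|\le\varepsilon\,\mathrm{cost}(\mathcal P).$$
Let $d^*(k,\varepsilon)$ be the least $d$ for which every dataset has such a map.

**Definition 3 (Weighted residual).** For a subspace $V$, write $x_i=h_i+r_i$ with $h_i\in V$ and $r_i\perp V$. Put
$$b_i=\|r_i\|^{1/2},\qquad u_i=\frac{r_i}{\|r_i\|},\qquad M=\sum_i b_iu_iu_i^\top,\qquad b(S)=\sum_{i\in S}b_i,\qquad B=b([n]).$$
Indices with $r_i=0$ are omitted from sums involving $u_i$. The matrix with rows $\sqrt{b_i}\,u_i^\top$ has stable rank $B/\|M\|$.

## 4 *SumRed* Algorithm and Its Analysis

> **Algorithm 1: *SumRed*.** Input: the dataset, $k$, and an integer $m\ge k$.
>
> 1. Compute the set $Z$ of Lemma 1. Set $V\leftarrow\mathrm{span}(Z)$ and $B_0\leftarrow\sum_i\mathrm{dist}(x_i,Z)^{1/2}$.
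> 2. While $\|M\|>4B_0/m$, add a top eigenvector of $M$ to $V$ and recompute $M$.
> 3. Sample $G\in\mathbb R^{m\times D}$ with independent $N(0,1/m)$ entries.
> 4. Return $f(x_i)=\big(h_i,\ \|r_i\|\,Gr_i/\|Gr_i\|\big)\in V\oplus\mathbb R^m$. The second block is $0$ if $r_i=0$.

The map preserves $h_i$ and $\|r_i\|$, so only the angles between residuals change. Step 2 stops once the residual is small or has high stable rank. From then on, residuals in a common cluster are nearly orthogonal on weighted average, whichever partition is chosen. The final error is the product of a factor $\sqrt{k/m}$ from Step 2 and a factor $\sqrt{L/m}$ from the Gaussian map.

Lemmas 1 and 2 analyze the first two steps. Lemma 3 splits the error of one distance into a linear term and a remainder. Theorem 4 is a known result that controls the linear term, and Theorem 5 combines these.

**Lemma 1 (Seeding).** In polynomial time one can find a set $Z$ of at most $k$ data points with $B_0^2\lesssim k\cdot\mathrm{OPT}$.

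*Proof.* By averaging, each nonempty part $S$ of an optimal partition contains a point $z$ with $|S|\sum_{i\in S}\|x_i-z\|\le\sum_{i,l\in S}\|x_i-x_l\|$. By Cauchy–Schwarz,
$$\sum_{i\in S}\|x_i-z\|^{1/2}\le\Big(\sum_{i,l\in S}\|x_i-x_l\|\Big)^{1/2}.$$
The right-hand sides add up to at most $\sqrt{k\cdot\mathrm{OPT}}$. Since $\|x-y\|^{1/2}$ is a metric, a constant-factor algorithm for metric $k$-median [2] finds $Z$. ∎

**Lemma 2 (Deflation).** Step 2 ends after at most $m$ rounds, with $B\le B_0$. After that, for all unit vectors $\phi_i$ and every partition,
$$\sum_j\Big\|\sum_{i\in S_j}b_iu_i\phi_i^\top\Big\|_F^2\ \lesssim\ \frac km\,\mathrm{OPT}.$$

*Proof.* Initially $B\le B_0$. Adding a unit top eigenvector $v$, which is orthogonal to $V$, replaces $b_i$ by
$$b_i(1-\langle u_i,v\rangle^2)^{1/4}\le b_i-\tfrac14b_i\langle u_i,v\rangle^2.$$
So each round lowers $B$ by at least $\|M\|/4>B_0/m$.

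The matrix $\sum_{i\in S}(\sqrt{b_i}u_i)(\sqrt{b_i}\phi_i)^\top$ is a product of two matrices. One has squared spectral norm at most $\|M\|$, and the other has squared Frobenius norm $b(S)$. The sum in the lemma is therefore at most $\|M\|B\le4B_0^2/m$. Now apply Lemma 1. ∎

If $r_i=0$ or $r_l=0$, then $f$ preserves $\|x_i-x_l\|$ exactly. For the other pairs, define
$$c_{il}=\langle u_i,u_l\rangle,\qquad \delta_{il}^2=\|h_i-h_l\|^2+\|r_i\|^2+\|r_l\|^2,\qquad \kappa_{il}=\frac{\sqrt2\,b_ib_l}{\delta_{il}}\in(0,1].$$
Let $E=G^\top G-I$. Let $\eta_{il}$ be the maximum of $|v^\top Ev|$ over unit vectors $v\in\mathrm{span}(u_i,u_l)$.

**Lemma 3 (Error of one distance).** There are unit vectors $\phi_i$, not depending on $G$, with $\kappa_{il}=\langle\phi_i,\phi_l\rangle$. Moreover,
$$\|f(x_i)-f(x_l)\|-\|x_i-x_l\|=-\tfrac1{\sqrt2}\,b_ib_l\,\kappa_{il}\,u_i^\top Eu_l+R_{il},$$
where $|R_{il}|\lesssim b_ib_l\big(|c_{il}|\,\eta_{il}+\eta_{il}^2\big)$.

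The proof is in Section 8.

**Theorem 4 (Krahmer, Mendelson and Rauhut [13]).** Let $\mathcal T$ be a finite symmetric set of matrices with $D$ rows. Suppose that $0\in\mathcal T$ and that $\|T\|_F\le\varrho$ on $\mathcal T$. Let $w=\mathbb E\max_{T\in\mathcal T}\langle\Gamma,T\rangle$, where $\Gamma$ is a standard Gaussian matrix. Then
$$\mathbb E\max_{T\in\mathcal T}\big|\|GT\|_F^2-\|T\|_F^2\big|\lesssim\frac{w\varrho}{\sqrt m}+\frac{w^2}{m}.$$

This is Theorem 3.1 of [13] applied to the matrices $m^{-1/2}I_m\otimes T^\top$. Their $\gamma_2$ functional in the spectral norm is at most $\gamma_2(\mathcal T,\|\cdot\|_F)/\sqrt m$, which is $\lesssim w/\sqrt m$ by the majorizing measure theorem [21].

**Theorem 5 (Cost bound).** *SumRed* maps into at most $k+2m$ dimensions. With probability at least $0.9$, every $k$-partition satisfies
$$|\mathrm{cost}_f(\mathcal P)-\mathrm{cost}(\mathcal P)|\lesssim\frac{\sqrt{kL}}{m}\,\mathrm{cost}(\mathcal P).$$

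*Proof.* Lemma 2 gives the dimension. If $B=0$ the map is an isometry, so assume $B>0$. We repeatedly use $L\le k\le m$ and $B^2/k\lesssim\mathrm{OPT}\le\mathrm{cost}(\mathcal P)$.

*Step 1: two deterministic bounds.* Lemma 2 with $\phi_i=u_i$ gives
$$\sum\nolimits_{\mathcal P}b_ib_lc_{il}^2\lesssim\frac km\,\mathrm{cost}(\mathcal P).\tag{1}$$
Next,
$$\|x_i-x_l\|\ge\|r_i-r_l\|\ge b_ib_l\sqrt{2(1-c_{il})}\ge b_ib_l(1-c_{il}).$$
Sum this over $\mathcal P$, and bound $\sum_{\mathcal P}b_ib_lc_{il}$ by Lemma 2 with all $\phi_i$ equal. We obtain
$$\sum_jb(S_j)^2\lesssim\mathrm{cost}(\mathcal P).\tag{2}$$

*Step 2: the remainders.* On a fixed subspace of dimension at most two, the singular values of $G$ lie within $1\pm(\sqrt2+\sqrt{2t})/\sqrt m$ with probability at least $1-2e^{-t}$ [11]. Hence $\mathbb P[\eta_{il}^2>\psi(t)]\le2e^{-t}$ for $t\ge1$, where $\psi(t)=C(t/m+t^2/m^2)$. We have $\psi(L)\lesssim L/m$ and
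$$\mathbb E\,(\eta_{il}^2-\psi(L))_+\le\int_L^\infty2e^{-t}\psi'(t)\,dt\lesssim\frac1{km}.$$
By Markov's inequality, with probability at least $0.95$ the sum of $b_ib_l(\eta_{il}^2-\psi(L))_+$ over *all* pairs is $\lesssim B^2/(km)$. On this event, (2) gives for every $\mathcal P$
$$\sum\nolimits_{\mathcal P}b_ib_l\eta_{il}^2\lesssim\frac Lm\,\mathrm{cost}(\mathcal P).$$
By Lemma 3, Cauchy–Schwarz and (1),
$$\sum\nolimits_{\mathcal P}|R_{il}|\lesssim\Big(\sqrt{\frac km\cdot\frac Lm}+\frac Lm\Big)\mathrm{cost}(\mathcal P)\lesssim\frac{\sqrt{kL}}m\,\mathrm{cost}(\mathcal P).\tag{3}$$

*Step 3: the linear terms.* Take the $\phi_i$ of Lemma 3 and put $T_S=\sum_{i\in S}b_iu_i\phi_i^\top$. Then
$$\sum_{i,l\in S}b_ib_l\kappa_{il}\,u_i^\top Eu_l=\|GT_S\|_F^2-\|T_S\|_F^2.$$
Define
$$N_S=b(S)+\frac Bk+\sqrt{\frac mk}\,\|T_S\|_F,\qquad \mathcal T=\{\pm T_S/N_S:\ S\subseteq[n]\}.$$
Every member of $\mathcal T$ has Frobenius norm at most $\sqrt{k/m}$.

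To bound $w$, note that each $g_i=\langle\Gamma,u_i\phi_i^\top\rangle$ is a standard normal variable. For every $S$,
$$|\langle\Gamma,T_S\rangle|\le\sqrt{2L}\;b(S)+\sum_{i}b_i\big(|g_i|-\sqrt{2L}\big)_+ .$$
The last sum does not depend on $S$, and its expectation is at most $Be^{-L}\le B/k$. Thus $w\le\sqrt{2L}+1$.

By Theorem 4 and Markov's inequality, with probability at least $0.95$ every $S$ satisfies
$$\big|\|GT_S\|_F^2-\|T_S\|_F^2\big|\lesssim\frac{\sqrt{kL}}m\,N_S^2.\tag{4}$$
By (2) and Lemma 2, $\sum_jN_{S_j}^2\lesssim\mathrm{cost}(\mathcal P)$. Summing (4) over the parts and adding (3) proves the theorem. ∎

When $k$ is large, the span of $Z$ is too big to keep exactly. We keep only the distances to $Z$, using the following result.

**Theorem 6 (Narayanan and Nelson [17]).** Let $|Z|\le k$ and $m\ge C\varepsilon^{-2}\log k$. With probability at least $0.99$ over $G$, there is a polynomial-time computable map $F:\mathbb R^D\to\mathbb R^{m+1}$ such that, for all $z\in Z$ and all $x\in\mathbb R^D$,
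$$F(z)=(Gz,0),\qquad\|F(x)-F(z)\|=(1\pm\varepsilon)\|x-z\|.$$

**Theorem 7 (Cost bound, many clusters).** With probability at least $0.9$, a $(k,2\varepsilon)$-faithful map into $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions can be computed in polynomial time.

*Proof.* Take $Z$ from Lemma 1, let $m=\lceil C\varepsilon^{-2}\log(k/\varepsilon)\rceil$, and let $F$ be as in Theorem 6. Say that $G$ *preserves* $v$ if $\|Gv\|=(1\pm\varepsilon)\|v\|$. Set $f(x)=(Gx,0)$ if $G$ preserves $x-z$ for every $z\in Z$, and set $f(x)=F(x)$ otherwise. In both cases $f$ preserves all distances from $x$ to $Z$ within $1\pm\varepsilon$.

Let $t_i=\mathrm{dist}(x_i,Z)$, and consider a pair with $t_l\le t_i$. Comparing $x_l$ with its nearest point in $Z$, the triangle inequality gives
$$\big|\|f(x_i)-f(x_l)\|-\|x_i-x_l\|\big|\le\varepsilon\|x_i-x_l\|+(2+2\varepsilon)t_l\le\varepsilon\|x_i-x_l\|+3\sqrt{t_it_l}.$$
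The last term can be dropped if $G$ preserves $x_i-x_l$ and all the vectors $x_i-z$ and $x_l-z$. Call the pair *bad* otherwise. This has probability at most $p=(4k+2)e^{-\Omega(\varepsilon^2m)}$.

The expected sum of $3\sqrt{t_it_l}$ over all bad pairs is at most $3pB_0^2\lesssim pk\cdot\mathrm{OPT}$. For large $C$ this is at most $\varepsilon\,\mathrm{OPT}/100$, and Markov's inequality finishes the proof. ∎

**Corollary 8.** $d^*(k,\varepsilon)\lesssim\min\{\sqrt{k\log k}/\varepsilon,\ \varepsilon^{-2}\log k\}$.

*Proof.* If $k\le L/\varepsilon^2$, apply Theorem 5 with $m=\lceil C\sqrt{kL}/\varepsilon\rceil\ge k$. Otherwise $\log(k/\varepsilon)\lesssim\log k$, and we apply Theorem 7 with $\varepsilon/2$. ∎

**Complexity Analysis.** *SumRed* makes one call to a metric $k$-median algorithm. It then computes at most $m+1$ singular value decompositions, each in $O(nD\min\{n,D\})$ arithmetic operations, and one matrix product in $O(nDm)$ operations. It never solves a min-sum instance.

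## 5 Optimality and Consequences

**Theorem 9 (Lower bound).** $d^*(k,\varepsilon)\gtrsim\min\{\sqrt{k\log k}/\varepsilon,\ \varepsilon^{-2}\}$.

The proof is in Section 7. It places no restriction on the map, and its dataset has repeated points.

**Corollary 10 (Optimal dimension).** The dimension $d^*(k,\varepsilon)$ is as follows.

| Range of $k$ | $d^*(k,\varepsilon)$ |
|---|---|
| $k\log k\le\varepsilon^{-2}$ | $\Theta(\sqrt{k\log k}/\varepsilon)$ |
| $k\ge\varepsilon^{-2.01}$ | $\Theta(\varepsilon^{-2}\log k)$ |
| otherwise | between $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-2}\log(1/\varepsilon))$ |

*Proof.* Given Corollary 8 and Theorem 9, only the lower bound in the second row remains. As observed in [15] for other objectives, a faithful map on $k+1$ points preserves every distance: use one pair and $k-1$ singletons. Larsen and Nelson [14] show that for $N\ge\varepsilon^{-2.01}$, some $N$-point set needs $\Omega(\varepsilon^{-2}\log N)$ dimensions to preserve every distance within $1\pm\varepsilon$. ∎

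Let $\mathrm{cut}(S)=\sum_{i\in S,\,l\notin S}\|x_i-x_l\|$, and let MaxCut be its largest value.

**Corollary 11 (Cuts).** In the worst case, $\Theta(1/\varepsilon)$ dimensions are necessary and sufficient to preserve every cut within $\pm\varepsilon\cdot\mathrm{MaxCut}$.

*Proof.* We have $2\,\mathrm{cut}(S)=\mathrm{cost}([n],\emptyset)-\mathrm{cost}(S,S^c)$, and both costs are at most $4\,\mathrm{MaxCut}$. So a $(2,\varepsilon/4)$-faithful map suffices. The lower bound is proved at the end of Section 7. ∎

The next two results are proved in Section 8. The first shows that a nonlinear step such as our rescaling cannot be avoided.

**Proposition 12 (Linear maps).** For every sufficiently small $\varepsilon$ and infinitely many $n$, some $n$-point dataset needs $\Omega(\varepsilon^{-2}\log n)$ dimensions under every $(2,\varepsilon)$-faithful linear map, even one chosen after seeing the data.

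**Proposition 13 ($k$-median).** With probability at least $0.9$, a variant of *SumRed* with $O(k/\varepsilon)$ dimensions preserves $\sum_j\min_c\sum_{i\in S_j}\|x_i-c\|$ within $1\pm\varepsilon$ for every $k$-partition.

## 6 Conclusion

Min-sum clustering admits dimensionality reduction independent of the number of points, although no linear map achieves it. For fixed $k$ the optimal dimension is $\Theta(1/\varepsilon)$. It is attained by keeping a subspace exactly and mapping a residual of high stable rank at random. We have not determined the exact order of $d^*$ in the last row of Corollary 10, nor the best dependence on $k$ in Proposition 13.

## References

1. N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.
2. V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.
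3. Y. Bartal, M. Charikar, D. Raz. Approximating min-sum $k$-clustering in metric spaces. STOC 2001.
4. Y. Bartal, N. Fandina, O. Neiman. Dimensionality reduction: theoretical perspective on practical measures. NeurIPS 2019.
5. Y. Bartal, O. N. Fandina, K. G. Larsen. Optimality of the Johnson–Lindenstrauss dimensionality reduction for practical measures. SoCG 2022.
6. W. Bednorz, R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.*, 2014.
7. J. Błasiok, C. Tsourakakis. ADAGIO: Fast data-aware near-isometric linear embeddings. ICDM 2016.
8. X. Chen, S. H.-C. Jiang, R. Krauthgamer. Streaming Euclidean Max-Cut: dimension vs data reduction. STOC 2023.
9. M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC 2015.
10. A. Dallal, R. Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.
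11. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
12. W. Fernandez de la Vega, M. Karpinski, C. Kenyon, Y. Rabani. Approximation schemes for clustering problems. STOC 2003.
13. F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.
14. K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. FOCS 2017.
15. K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. STOC 2019.
16. R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA 2021.
17. S. Narayanan, J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. STOC 2019.
18. S. Sahni, T. Gonzalez. P-complete approximation problems. *J. ACM*, 1976.
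19. P. Shukla, G. R. Gupta, K. Dutta. DiffRed: Dimensionality reduction guided by stable rank. AISTATS 2024.
20. C. Sohler, D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. FOCS 2018.
21. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
22. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

# Supplementary Material

## 7 Proof of Theorem 9

We use three known facts. For a bounded set $T\subset\mathbb R^D$, let $\mathsf b(T)$ and $\mathsf g(T)$ denote $\mathbb E\sup_{t\in T}\langle z,t\rangle$ for a uniform sign vector $z$ and a standard Gaussian vector $z$, respectively.

- **(a) Bernoulli theorem [6].** $T\subseteq T_1+T_2$, where $\sup_{t\in T_1}\|t\|_1\lesssim\mathsf b(T)$ and $\mathsf g(T_2)\lesssim\mathsf b(T)$.
- **(b) Sudakov's inequality [21].** $T$ is covered by at most $\exp(C\,\mathsf g(T)^2/\varrho^2)$ Euclidean balls of radius $\varrho$.
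- **(c) Warren's bound [22, 1].** Any $K\ge d$ polynomials of degree at most $2$ on $\mathbb R^d$ take at most $(16eK/d)^d$ sign patterns in $\{-,0,+\}^K$.

**Parameters.** Let $c_0$ be a small absolute constant. Let $q$ be the largest positive integer with $q\le k/2$ and $q\ell\le c_0^2/(4\varepsilon^2)$, where $\ell=\log_2(2q)$. If there is none, then $\varepsilon>c_0/2$ and the theorem is trivial. Put
$$s=\big\lfloor c_0\sqrt{\ell/q}/\varepsilon\big\rfloor\ge\ell,\qquad D=qs.$$
Then $D\le c_0\sqrt{q\ell}/\varepsilon$ and $D\gtrsim\min\{\sqrt{k\log k}/\varepsilon,\varepsilon^{-2}\}$. We show that a faithful map $f$ into $\mathbb R^d$ has $d\gtrsim D$. We may assume $D\ge10$ and $d\le D$.

**The dataset.** Take $2^D$ copies of each *axis point* $\pm e_i\in\mathbb R^D$. Take $2D$ copies of each *cube point* $\bar y=y/\sqrt D$, for $y\in\{\pm1\}^D$. Each type contributes $N=2D\cdot2^D$ points, and all distances are at most $2$.

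Define $\Delta^f(y)\in\mathbb R^D$ by
$$\Delta_i^f(y)=\|f(\bar y)-f(-e_i)\|-\|f(\bar y)-f(e_i)\|.$$
For the identity map this vector is $\gamma y$, where
$$\gamma=\sqrt{2+2/\sqrt D}-\sqrt{2-2/\sqrt D}\ \ge\ D^{-1/2}.$$
Let $\xi(y)=\Delta^f(y)/\gamma-y$ be the normalized error.

**Step 1: test partitions.** Split $[D]$ into blocks $I_1,\dots,I_q$ of size $s$. Fix a permutation $\pi$ of $\{\pm1\}^D$, and draw $\tau\in\{\pm1\}^D$ uniformly.

Give each $y$ the label $(j,\sigma)\in[q]\times\{\pm1\}$ that maximizes $\sigma\sum_{i\in I_j}\tau_i\pi(y)_i$. Break ties uniformly at random, independently for different $y$. Let $Y_{j,\sigma}$ consist of all copies of the cube points with this label. Let $A_{j,\sigma}$ consist of all copies of the points $\sigma\tau_ie_i$ with $i\in I_j$. Consider the two partitions
$$\mathcal P^+=\{Y_{j,\sigma}\cup A_{j,\sigma}\},\qquad\mathcal P^-=\{Y_{j,\sigma}\cup A_{j,-\sigma}\},$$
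each with $2q\le k$ parts.

Let $\beta_{j,\sigma}=|Y_{j,\sigma}|/N$. Given $\tau$, symmetry gives $\mathbb E\beta_{j,\sigma}=1/(2q)$, and the labels are independent. Hence $\mathbb E\sum\beta_{j,\sigma}^2\le1/(2q)+2^{-D}\le1/q$, and
$$\mathbb E\,\mathrm{cost}(\mathcal P^\pm)\le2N^2\,\mathbb E\sum_{j,\sigma}\Big(\frac1{2q}+\beta_{j,\sigma}\Big)^2\le\frac{6N^2}q.\tag{5}$$

The two partitions differ only in their cube–axis pairs. Writing $\mathbb E_y$ for the average over the cube,
$$\mathrm{cost}_f(\mathcal P^-)-\mathrm{cost}_f(\mathcal P^+)=\frac{N^2}D\,\mathbb E_y\sum_{i\in I_{j(y)}}\sigma(y)\,\tau_i\,\Delta^f_i(y).$$
For fixed $y$, the variables $\zeta_i=\tau_i\pi(y)_i$ are independent uniform signs. Let $H=\mathbb E\max_j|\sum_{i\in I_j}\zeta_i|$. By symmetry among the coordinates, $\mathbb E[\mathbf 1_{i\in I_{j(y)}}\sigma(y)\zeta_i]=H/D$ for every $i$. Therefore
$$\mathbb E\big[\mathrm{cost}_f(\mathcal P^-)-\mathrm{cost}_f(\mathcal P^+)\big]=\frac{N^2H}{D^2}\,\mathbb E_y\langle\pi(y),\Delta^f(y)\rangle.\tag{6}$$

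We claim that $H\ge\sqrt{s\ell}/5$. Split each block into $t=\lfloor\ell\rfloor$ pieces of size at least $s/(2t)$. Assign a random sign to any piece whose sum is zero. The signs of the piece sums are then uniform and independent of their absolute values.

All signs in a given block agree with probability $2^{1-t}\ge1/q$, so this happens in some block with probability at least $1-1/e$. By Khintchine's inequality, the first such block has expected absolute sum at least $t\sqrt{s/(4t)}$. Since $t\ge\ell/2$, the claim follows.

Subtract (6) for the identity map from (6) for $f$. By faithfulness and (5), the left side has absolute value at most $12\varepsilon N^2/q$. So for every permutation $\pi$,
$$\mathbb E_y\langle\pi(y),\xi(y)\rangle\le\frac{12\varepsilon D^2}{qH\gamma}\le\frac{60\varepsilon D^2}{\sqrt{q\ell}}\le60c_0D.\tag{7}$$

**Step 2: covering the errors.** Apply linear programming duality for the assignment problem to (7). It gives functions $a,a'$ on the cube with
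$$\langle z,\xi(y)\rangle\le a(y)+a'(z)\ \text{ for all }y,z,\qquad\mathbb Ea'=0,\qquad\mathbb Ea\le60c_0D.$$
Averaging over $z$ shows that $a\ge0$. Hence $\mathcal Y=\{y:a(y)\le120c_0D\}$ has at least $2^{D-1}$ elements, and $\mathsf b(\xi(\mathcal Y))\le120c_0D$.

Now apply (a), and then (b) with $\varrho=\sqrt D/40$. If $c_0$ is small enough, $\xi(\mathcal Y)$ is covered by at most $2^{D/10}$ balls of radius $D/20$ in the $\ell_1$ norm.

**Step 3: counting.** Fix one of these balls, with center $\theta$. If $\xi(y)$ lies in it, then
$$\Delta^f(y)/\gamma-\theta=y+(\xi(y)-\theta).$$
So the outcomes of the $D$ comparisons $\Delta_i^f(y)>\gamma\theta_i$ give the signs of $y$ in all but at most $D/20$ coordinates.

Regard each comparison as a condition on $v=f(\bar y)\in\mathbb R^d$. It has the form $\sqrt P-\sqrt Q>\lambda$, where $P$ and $Q$ are squared distances from $v$ to two fixed points. In particular, $P-Q$ is affine in $v$. For $\lambda\ge0$ the condition is equivalent to
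$$P-Q-\lambda^2>0\quad\text{and}\quad(P-Q-\lambda^2)^2>4\lambda^2Q.$$
For $\lambda<0$ its negation has the same form, with $P$ and $Q$ exchanged and weak inequalities. By (c) with $K=2D$, the comparisons have at most $(32eD/d)^d$ joint outcomes.

A Hamming ball of radius $D/20$ has at most $2^{0.29D}$ points. Consequently
$$2^{D-1}\le|\mathcal Y|\le2^{0.39D}\,(32eD/d)^d.$$
Since $D\ge10$, this gives $(d/D)\log_2(32eD/d)\ge1/2$, and so $d\gtrsim D$. ∎

**Lower bound in Corollary 11.** Take $q=1$. The difference between the costs of $\mathcal P^-$ and $\mathcal P^+$ is then twice a difference of two cuts, and $\mathrm{MaxCut}\le2N^2$. A map that preserves cuts within $\pm\varepsilon\cdot\mathrm{MaxCut}$ changes this difference by at most $8\varepsilon N^2$. So (7) holds, and the rest of the proof is unchanged.

## 8 Other proofs

**Proof of Lemma 3.** We have
$$\frac1{\delta_{il}}=\frac1{\sqrt\pi}\int_0^\infty e^{-t\|r_i\|^2}\,e^{-t\|h_i-h_l\|^2}\,e^{-t\|r_l\|^2}\,\frac{dt}{\sqrt t}.$$
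The Gaussian kernel is positive semidefinite, so the matrix $(\kappa_{il})$ is too. Its diagonal entries equal $1$, which gives the unit vectors $\phi_i$.

Fix a pair and drop the subscripts $il$. Put
$$a=\|Gu_i\|,\qquad a'=\|Gu_l\|,\qquad \omega=u_i^\top Eu_l,\qquad\tilde c=\frac{c+\omega}{aa'}.$$
Then $|\omega|\le\eta$, and $\tilde c$ is the cosine between the mapped residuals. The original distance is $\delta s$ and the new distance is $\delta\tilde s$, where
$$s=\sqrt{1-\kappa^2c},\qquad\tilde s=\sqrt{1-\kappa^2\tilde c}.$$

If $\eta\ge1/8$, then $\delta|\tilde s-s|\le\delta|\tilde s^2-s^2|^{1/2}\le\sqrt2\,\delta\kappa=2b_ib_l$. Hence $|R|\le(2+\eta)b_ib_l\lesssim b_ib_l\eta^2$.

Now let $\eta<1/8$. Since $|aa'-1|\le\eta$,
$$|\tilde c-c-\omega|\le2\eta(|c|+\eta).\tag{8}$$
We also have the identity
$$2aa'(1-\tilde c)=\|G(u_i-u_l)\|^2-(a-a')^2.$$
The first term on the right is $2(1-c)(1\pm\eta)$. Since $a^2-a'^2=(u_i-u_l)^\top E(u_i+u_l)$ and $a+a'\ge2\sqrt{1-\eta}$, the second is at most $2(1-c)\eta^2/(1-\eta)\le2(1-c)\eta$. It follows that
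$$|\tilde c-c|\le3\eta(1-c).\tag{9}$$

Decompose the error as
$$\delta(\tilde s-s)=-\tfrac1{\sqrt2}\,b_ib_l\,\kappa\,(\tilde c-c)+\tfrac12\,\delta(\tilde s-s)(2-s-\tilde s).$$
By (8), replacing $\tilde c-c$ with $\omega$ in the first term changes it by $O(b_ib_l\,\eta(|c|+\eta))$.

The second term vanishes if $c=1$. Otherwise (9) and $s^2\ge\kappa^2(1-c)$ give
$$\delta|\tilde s-s|\le\frac{\delta\kappa^2|\tilde c-c|}{s}\le3\eta\,\delta\kappa\sqrt{1-c}\le6\eta\,b_ib_l.$$
Finally, $|2-s-\tilde s|\le|c|+|\tilde c|\le2|c|+6\eta$. So the second term is also $O(b_ib_l\,\eta(|c|+\eta))$. ∎

**Proof of Proposition 12.** Take the hard $N$-point set of [14] for accuracy $C\varepsilon$, with $N\ge\varepsilon^{-3}$. Let $U$ be its set of normalized differences. The dataset consists of $U$ and $n_0=\lceil|U|^2/\varepsilon\rceil$ copies of the origin, so $\log n\lesssim\log N$.

Let $\Pi$ be a faithful linear map. The partition that separates $U$ from the origin has cost at most $2|U|^2$. Hence every subset of $U$ costs at most $3|U|^2$, both before and after applying $\Pi$.

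Now move one vector $u\in U$ into the cluster of the origin. The cost becomes $2n_0+O(|U|^2)$ before the map and $2n_0\|\Pi u\|+O(|U|^2)$ after it. Thus $\|\Pi u\|=1\pm O(\varepsilon)$ for every $u\in U$. So $\Pi$ preserves all distances in the hard set, which requires $\Omega(\varepsilon^{-2}\log N)$ dimensions. ∎

**Proof of Proposition 13.** Run Algorithm 1 with $b_i=\|r_i\|$, with a constant-factor $k$-median solution $Z$, and with $B_0=\sum_i\mathrm{dist}(x_i,Z)$. Each round of Step 2 now lowers $B$ by at least $\|M\|/2$, so there are again at most $m$ rounds.

Let $\tilde M$ be defined as $M$ is, but for the mapped residuals. Then
$$\|\tilde M\|\le4\|GM^{1/2}\|^2+\sum_ib_i\,\mathbf 1\big[\|Gu_i\|<\tfrac12\big].$$
Chevet's inequality gives $\mathbb E\|GM^{1/2}\|\le\sqrt{\|M\|}+\sqrt{B/m}$. By Chebyshev's inequality, each indicator has mean $O(1/m)$. So $\|\tilde M\|\lesssim B_0/m$ with probability at least $0.9$.

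For a cluster $S$, let
$$J(S)=\min_{v\in V}\sum_{i\in S}\delta_i(v),\qquad\delta_i(v)^2=\|h_i-v\|^2+\|r_i\|^2.$$
This quantity is the same before and after the map, and it is an upper bound on the median cost of $S$ in both spaces.

Conversely, write any center as $v+tw$, with $v\in V$ and $w\perp V$ a unit vector. Discarding the coordinate along $w$ gives
$$\|x_i-v-tw\|\ge\sqrt{\delta_i(v)^2-\langle r_i,w\rangle^2}\ge\delta_i(v)-b_i\langle u_i,w\rangle^2.$$
So the median cost of $S$ is at least $J(S)-\|M\|$. By the same argument, it is at least $J(S)-\|\tilde M\|$ after the map. The total error over $k$ clusters is $O(kB_0/m)$, and $m=\lceil Ck/\varepsilon\rceil$ proves the claim. ∎
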